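# A WINDOW-AVERAGED SAMPLE ENTROPY GIVES AN EXACT MARGINAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

□ *This article shows that a sample entropy of Vasicek's type, averaged over window sizes, is an affine function of the log marginal likelihood of a nonparametric prior. The prior is a tilted multifractal cascade. It depends on the sample size, uses no partition, and is updated by thinning a Poisson process. For the normal, shifted exponential, and uniform models, the information index of fit therefore determines an exact Bayes factor. The representation holds for all sample sizes and all fractional powers exactly when the window weights are a mixture of geometric distributions. It fails for Vasicek's single-window statistic. For geometric weights with mean $n^\gamma$, $0<\gamma<1/2$, the Bayes factor tends to zero under the model and grows at the Kullback–Leibler rate under every continuous alternative with finite variance. Under smoothness and tail conditions, the same prior gives efficient, asymptotically normal posteriors for the quantized entropy, moments, and index.*

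**Keywords** Bayes factor; Bernstein–von Mises; Kullback–Leibler; Nonparametric Bayes; Spacings.

**JEL Classification** C11; C12; C14; C52.

## 1. INTRODUCTION

Let $F$ have density $f$ and entropy $H(F)=-\int \log f\,dF$. Let $F^*$ be the maximum entropy (ME) model with the same moments $\theta=E_F[T(X)]$. The Kullback–Leibler information between them is

$$K(F:F^*)=H(F^*)-H(F) \tag{1}$$

(Soofi et al., 1995). Entropy-based indices of fit estimate the two terms separately. The customary estimate of the second is that of Vasicek (1976),

$$H_v(m,n)=\frac1n\sum_{i=1}^n\log\Big[\frac n{2m}(y_{i+m}-y_{i-m})\Big], \tag{2}$$

where $y_1<\dots<y_n$ are the order statistics and indices are truncated at $1$ and $n$.

Mazzuchi et al. (2008) sought a Bayesian counterpart of this approach. They evaluated a quantized entropy on draws from a Dirichlet process and judged fit by comparing the prior and posterior of (1). Their work raises a more basic question. Is there a Bayesian model in which the estimated index is itself the evidence against $F^*$, and does that model give valid inference about (1)?

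Existing Bayes factors for fit do not answer this. Those based on a Dirichlet process are governed by ties (Carota and Parmigiani, 1996). Those based on infinite exponential families (Verdinelli and Wasserman, 1998), mixtures of Pólya trees (Berger and Guglielmi, 2001), or Dirichlet mixtures (Tokdar and Martin, 2011) require numerical integration for each data set. Vexler and Gurevich (2010) interpret the sample entropy as an approximate empirical likelihood, without a prior. Castillo and Rousseau (2015) prove asymptotic normality of the posterior of entropy for other priors, when the density is bounded away from zero on a compact interval.

This article answers both parts of the question, for a prior that depends on $n$ and a sample entropy that averages over windows.

The random measure we use is due to Barral and Mandelbrot (2002) and Bacry and Muzy (2003). Its moments were written as integrals of products of spacings by Ostrovsky (2016, Theorem 3.1), who also gives the log-Poisson case and the range in which all moments are finite. Tilting by a power of the total mass is a familiar device in Poisson calculus (James, 2002). The treatment of location and scale follows Berger et al. (1998). To our knowledge, the identification with sample entropy, its converse, and the large sample theory are new.

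Section 2 derives the marginal likelihood and the posterior. Section 3 determines which windows can arise. Section 4 treats the index of fit. Section 5 describes the computations and gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. THE MARGINAL LIKELIHOOD

### 2.1. Window-Averaged Sample Entropy

Let $R=y_n-y_1$. For $m\ge1$ and $1\le i\le n-1$, estimate the slope of the quantile function by

$$s_{m,i}=\frac{y_{i+m}-y_i}{m/(n-1)}\quad\text{if } i+m\le n,\qquad s_{m,i}=R\quad\text{otherwise}.$$

Thus a window that overruns the sample is replaced by the whole sample. For weights $w_m\ge 0$ with sum one and $w_1<1$, define

$$\widehat H_w=\sum_{m\ge1}w_m\,\frac1{n-1}\sum_{i=1}^{n-1}\log s_{m,i}. \tag{3}$$

Apart from end conventions, (2) is the case $w_{2m}=1$. Collecting terms gives

$$(n-1)\widehat H_w=-\log p_n(x)+v\log R+\omega_n,\qquad p_n(x)=\prod_{i<j}(y_j-y_i)^{-w_{j-i}}, \tag{4}$$

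where

$$v=\sum_m w_m[\min(m,n)-1]>0,\qquad \omega_n=\sum_{m<n}w_m(n-m)\log\frac{n-1}{m}.$$

The function $p_n$ is homogeneous of degree $-(n-1-v)$.

### 2.2. Prior and Posterior

Give the intervals $I=(s,s')$ the affine invariant measure $\mu(dI)=ds\,ds'/(s'-s)^2$. When working on an interval $J$, we restrict $\mu$ to the intervals that meet $J$ without containing it.

Let $\nu$ be a finite measure on $(0,1)$ with $t=\int(1-r)\,\nu(dr)\le1$. Put

$$w_m=\int(1-r)^2r^{m-1}\nu(dr), \tag{5}$$

so that $\sum w_m=t$, and define $p_n$ as in (4). On $J=[0,1]$, let $\Gamma$ be a Poisson process of pairs $(I,r)$ with intensity $\mu\times\nu$ and law $P$. Each pair multiplies a density by $r$ on $I$:

$$g_\varepsilon(u)=(e/\varepsilon)^t\prod_{(I,r)\in\Gamma:\ u\in I,\ |I|>\varepsilon}r,\qquad \varepsilon=\tfrac12,\tfrac13,\dots$$

For a sample $u=(u_1,\dots,u_n)$, let $N(I)$ be the number of sample points in $I$. Let $P_u$ be the Poisson law with intensity $r^{N(I)}\mu(dI)\nu(dr)$.

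**Lemma 1.** *Almost surely, $g_\varepsilon(u)du$ converges weakly to a measure $M$ without atoms. For every $n$, $Z_n=\int_{[0,1]^n}p_n$ is finite, and*

$$P(d\Gamma)\,M^{n}(du)=p_n(u)\,du\,P_u(d\Gamma). \tag{6}$$

Now take $t=1$. The *cascade prior* for sample size $n$ draws $\Gamma$ from the probability law $M([0,1])^nP(d\Gamma)/Z_n$ and gives location and scale the measure $da\,db/b$. The distribution $F$ is the image of $M/M([0,1])$ under $u\mapsto a+bu$. Given $F$, the data are an independent sample from $F$.

**Theorem 1.** *Let $n\ge2$, and let the weights (5) have sum one. Under the cascade prior:*

*(i) The marginal density of the data is*

$$L_1(x)=C_n\exp\{-(n-1)\widehat H_w\},\qquad C_n=\frac{e^{\omega_n}}{v(v+1)Z_n}. \tag{7}$$

*(ii) Under the posterior, $R/b$ is $\mathrm{Beta}(v,2)$, and $a$ given $b$ is uniform on $(y_n-b,y_1)$. Given $J=[a,a+b]$, the pairs $(I,r)$, expressed on the data scale, form a Poisson process with intensity $r^{N(I)}\mu(dI)\nu(dr)$.*

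The simplest case is $\nu=k\delta_r$ with $r=1-1/k$. Then $w_m=r^{m-1}/k$, and we speak of *geometric weights with mean window $k$*. The posterior retains each interval independently with probability $r^{N(I)}$.

## 3. THE CHOICE OF WINDOW

Call $L$ a *marginal likelihood* if $L(x)dx=\int F^n(dx)\Lambda(dF)$ for some measure $\Lambda$ on distributions. The measure may be improper and may depend on $n$. The next result concerns all such priors.

**Theorem 2.**

*(i) Let $w$ be as in (3). Then $\exp\{-t(n-1)\widehat H_w\}$ is a marginal likelihood for every $n\ge2$ and every $0<t\le1$ if and only if*

$$w_m=\int_{[0,1)}(1-r)r^{m-1}\pi(dr)$$

*for a probability measure $\pi$.*

*(ii) For $m\ge1$, $n\ge6m+4$, and any $t>0$, the function $\exp\{-tnH_v(m,n)\}$ is not a marginal likelihood.*

The geometric weights are thus the extreme points of the class in (i).

## 4. INFORMATION INDEX OF FIT

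### 4.1. Bayes Factor

Consider the normal, shifted exponential, or uniform family, again with the measure $da\,db/b$. Let $L_0$ be its marginal likelihood and $\widehat H^*$ the entropy of its maximum likelihood fit. Define

$$\widehat K=\widehat H^*-\widehat H_w,\qquad B_n=L_1/L_0.$$

Below, "invariant" refers to changes of location and positive scale. The true distribution is $F_0$, and $H(F_0)=-\infty$ if it has no density.

**Theorem 3.** *For each of these three families:*

*(i) For $n\ge3$ and any weights in Theorem 1, there is a constant $C_n'$ such that*

$$B_n=C_n'\exp\{(n-1)\widehat K\}. \tag{8}$$

*Among invariant tests of a given size in $(0,1)$, the test that rejects for large $\widehat K$ has the greatest average power under the cascade prior. It is admissible among invariant tests against the absolutely continuous alternatives.*

*For geometric weights with $k=n^\gamma$, $0<\gamma<1/2$, the following also hold.*

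*(ii) If $F_0$ is continuous with finite variance, then almost surely*

$$\frac1n\log L_1\to-H(F_0),\qquad \frac1n\log B_n\to\inf_{F^*}K(F_0:F^*)\in[0,\infty],$$

*where the infimum is over the family.*

*(iii) If $F_0$ belongs to the family, then $B_n=O_p(k/\sqrt n)$.*

In terms of the normalized index $\widehat{ID}=1-e^{-\widehat K}$, (8) reads $B_n=C_n'(1-\widehat{ID})^{-(n-1)}$.

**Remark 1.** The null expectation of $B_n$ is one, so the $p$-value of $\widehat K$ is at most $1/B_n$. For any sequence of tests, $\liminf n^{-1}\log(p\text{-value})\ge-\inf K(F_0:F^*)$ almost surely (Raghavachari, 1970). The entropy test is therefore Bahadur optimal at every alternative in (ii). See Zhou and Jammalamadaka (1989) for earlier Bahadur slopes of spacings tests.

### 4.2. Posterior Inference

Cascade measures are typically singular, so we quantize the entropy, as Mazzuchi et al. (2008) do for the Dirichlet process. Use geometric weights with $k=n^\gamma$, $0<\gamma<1/2$. Fix $\beta$ with $\max(\gamma,1/3)<\beta<1/2$, and put $n_0=\lfloor n^\beta\rfloor$. Choose nonrandom ranks

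$$0=j_0<j_1=n_0<\dots<j_{q-1}=n-n_0<j_q=n$$

whose differences $\ell_c=j_c-j_{c-1}$ satisfy

$$\ell_c\le n^{-1/3}\min(j_c,n-j_c)\quad(1<c<q),\qquad q=O(n^{1/3}\log n).$$

Taking each $\ell_c$ of the order of its bound achieves this.

Put $\xi_c=y_{j_c}$ for $0<c<q$, and let $\xi_0,\xi_q$ be the ends of $J$. For the cell $(\xi_{c-1},\xi_c]$, let $\Delta\xi_c$ be its length, $\Delta F_c$ its probability, and $\bar T_c$ the mean of $T$ over its observations. Define

$$H_q(F)=-\sum_c\Delta F_c\log\frac{\Delta F_c}{\Delta\xi_c},\qquad \theta_q(F)=\sum_c\Delta F_c\bar T_c.$$

Assume that the quantile function $Q$ of $F_0$ is twice continuously differentiable on $(0,1)$ with $Q'>0$, and that $T\circ Q$ is continuously differentiable. Assume further that

$$\Big|\frac{Q''(u)}{Q'(u)}\Big|\le\frac C{u(1-u)},\qquad |(T\circ Q)'(u)|\le\frac{C_\epsilon}{[u(1-u)]^{1+\epsilon}}\quad\text{for every }\epsilon>0. \tag{9}$$

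The first bound is the condition of Csörgő and Révész (1978). It permits unbounded support and densities $f_0$ that tend to zero or infinity at the ends.

**Theorem 4.** *Under these conditions, the posterior law of*

$$\sqrt n\Big[\big(\theta_q(F),H_q(F)\big)-\frac1n\sum_{i=1}^n\big(T(X_i),-\log f_0(X_i)\big)\Big]$$

*converges weakly, in probability, to the centered normal law whose covariance is that of $(T(X),-\log f_0(X))$.*

The centering and covariance are those of efficient estimation; see Castillo and Rousseau (2015, Examples 4.1 and 4.2).

Suppose also that the ME density at $\theta_0=E_{F_0}T$ is $f^*\propto e^{-\eta'T}$, positive wherever $f_0$ is. Suppose that the maximum entropy $H^*(\theta)$ is continuously differentiable near $\theta_0$, with gradient $\eta$ at $\theta_0$. This holds at interior points of a minimal exponential family. Put $K_q(F)=H^*(\theta_q(F))-H_q(F)$, defined arbitrarily where $H^*$ is not finite. The delta method gives the following.

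**Corollary 1.** *The posterior law of $\sqrt n\,[K_q(F)-n^{-1}\sum_i\log(f_0/f^*)(X_i)]$ converges weakly, in probability, to $N(0,\sigma^2)$, where $\sigma^2=\mathrm{Var}\log(f_0/f^*)(X)$. If $\sigma>0$, equal-tailed credible intervals cover $K(F_0:F^*)$ with asymptotically their nominal probability.*

## 5. IMPLEMENTATION AND EXAMPLES

### 5.1. Implementation

For geometric weights the steps are as follows.

1. Compute $\widehat H_w$ from (4), and then $\widehat K$.
2. Calibrate $\widehat K$ by its null distribution, which is free of location and scale, or convert it by (8). The conversion needs $Z_n$, which depends only on $(n,k)$.
3. Draw $(a,b)$ from Theorem 1(ii).
4. Draw the intervals longer than $b\varepsilon$ from a Poisson process with intensity $k\mu$. Keep each with probability $r^{N(I)}$.
5. Starting from a constant density on $J$, multiply by $r$ on each retained interval and normalize.

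Repeating steps 3–5 gives independent draws whose law tends to the posterior as $\varepsilon\to0$.

### 5.2. Examples

Table 1 gives the results of integrating out $(a,b)$ under the three models, with $s^2=n^{-1}\sum(x_i-\bar x)^2$.

**TABLE 1** Fitted entropies and marginal likelihoods

| Model | $\widehat H^*$ | $L_0$ |
|---|---|---|
| Normal | $\frac12\log(2\pi es^2)$ | $\Gamma(\frac{n-1}2)\big/\big[2\sqrt n\,(\pi ns^2)^{(n-1)/2}\big]$ |
| Shifted exponential | $1+\log(\bar x-y_1)$ | $(n-2)!\big/\big[n^n(\bar x-y_1)^{n-1}\big]$ |
| Uniform | $\log R$ | $1\big/\big[n(n-1)R^{n-1}\big]$ |

Mazzuchi et al. (2008) study exponential, gamma, and lognormal data, with moments of $x$, $\log x$, and $\log^2x$. Condition (9) holds in all these cases. Its first part says that $F_0(1-F_0)|f_0'|/f_0^2$ is bounded. Take $d(x)=\min(x,1)$ for gamma data and $d(x)=x/(1+|\log x|)$ for lognormal data. Then

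$$F_0(1-F_0)/f_0\le Cd,\qquad |f_0'/f_0|\le C/d,\qquad d\,|T'|\le C(1+x+|\log x|).$$

At $x=Q(u)$, the last bound grows more slowly than every positive power of $1/[u(1-u)]$.

## 6. CONCLUDING REMARKS

Once windows are averaged geometrically, the entropy test, a Bayes factor, and efficient posterior inference about the index all come from one Bayesian model.

The construction has limitations. The prior changes with $n$, so the Bayes factors do not come from sequential updating of one prior. We have no closed form for $Z_n$. Theorem 4 assumes a smooth density and concerns the quantized entropy. Finite sample performance has not been studied here.

## APPENDIX

**Proof of Lemma 1.** Let $d_i$ be the $n-1$ gaps of a sample in $[0,1]$. Since all lengths are at most one,

$$p_n\le\prod_i d_i^{-w_1}\prod_{i\le n-2}(d_i+d_{i+1})^{-(1-w_1)}.$$

Use $d_i+d_{i+1}\ge d_i^{1-i/(n-1)}d_{i+1}^{i/(n-1)}$ to get

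$$p_n\le\prod_i d_i^{-1+\delta},\qquad \delta=\frac{1-w_1}{n-1}. \tag{10}$$

Hence $Z_n<\infty$.

Integrating over lengths shows that the intervals longer than $\varepsilon$ that contain two given points at distance $d$ have $\mu$-measure

$$\lambda_\varepsilon(d)=\log(1/d)\quad(d\ge\varepsilon),\qquad \lambda_\varepsilon(d)=\log(e/\varepsilon)-d/\varepsilon\quad(d<\varepsilon).$$

In particular $Eg_\varepsilon(u)=1$, and $g_\varepsilon(u)$ is a martingale as $\varepsilon$ decreases.

Put $\psi(N)=\int[r^N-1+N(1-r)]\nu(dr)$. It vanishes at $0$ and $1$, and $\psi(N+1)-2\psi(N)+\psi(N-1)=w_N$. Therefore $\psi(N(I))$ is the sum of $w_{j-i}$ over the pairs of order statistics in $I$. The Poisson product formula gives

$$p_{n,\varepsilon}(u):=E\prod_ig_\varepsilon(u_i)=\exp\int_{|I|>\varepsilon}\psi(N(I))\,d\mu=\exp\sum_{i<j}w_{j-i}\lambda_\varepsilon(u_{(j)}-u_{(i)})\ \uparrow\ p_n(u). \tag{11}$$

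Thus $\int\phi g_\varepsilon$ is a martingale bounded in every $L^n$ for each continuous $\phi$. This gives the limit $M$, with convergence of all moments.

On the intervals longer than $\varepsilon$, the density of $P_u$ with respect to $P$ is $\prod_i g_\varepsilon(u_i)/p_{n,\varepsilon}(u)$. Let $G$ be a bounded function of the pairs with $|I|>\varepsilon_0$, and let $\phi$ be continuous on $[0,1]^n$. For $\varepsilon<\varepsilon_0$,

$$E\Big[G\int\phi(u)\prod_ig_\varepsilon(u_i)\,du\Big]=\int\phi(u)\,p_{n,\varepsilon}(u)\,E_uG\,du.$$

Letting $\varepsilon\to0$ and applying a monotone class argument proves (6). The case $n=2$ shows that $M^2$ gives the diagonal no mass, so $M$ has no atoms. ∎

**Proof of Theorem 1.** The tilt cancels the normalization of $F^n$. By (6), the standardized data $u=(x-a)/b$ have density $p_n(u)/Z_n$, and $\Gamma$ has conditional law $P_u$. By homogeneity, the joint density of $(x,a,b)$ is

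$$Z_n^{-1}p_n(x)\,b^{-v-2}\,\mathbf 1\{y_n-b<a<y_1\}.$$

This gives (ii). Since $\int_R^\infty(b-R)b^{-v-2}db=R^{-v}/[v(v+1)]$, part (i) follows from (4). ∎

**Proof of Theorem 2.** *(i) Sufficiency.* Let $\pi_j$ be the image of $\pi$ under truncation of $r$ to $[1/j,1-1/j]$. Apply Lemma 1 to $t\pi_j(dr)/(1-r)$. The resulting functions $p_n$, once normalized, are marginal densities of proper priors on distributions on $[0,1]$. By (10) they converge in $L^1$ to a multiple of $p_n^t$, formed with the weights $w$.

The priors have a weakly convergent subsequence, and $F\mapsto F^n$ is weakly continuous. Hence $p_n^t$ is a marginal likelihood on $[0,1]^n$. Mixing over location and scale with $b^{n-2-t(n-1)}da\,db$ gives a multiple of $p_n^tR^{-tv}$, as required.

*Necessity.* Split the coordinates into blocks $u,u',z$, where $u$ and $u'$ have equal size. For a marginal likelihood $L$, a function $\phi$, and a function $\chi\ge0$,

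$$\int L(u,u',z)\phi(u)\phi(u')\chi(z)\,du\,du'\,dz=\int (E_F\phi)^2E_F\chi\;\Lambda(dF)\ge0, \tag{12}$$

provided the left side converges absolutely.

Write $U_x$ for the uniform density on a small interval about $x$. Let $\chi$ be the product of $U_{-1}$, $U_4$, and $c\in\{0,1\}$ copies of $U_{3/2}$. For numbers $\alpha_0,\dots,\alpha_p$ with sum zero, let

$$\phi=\Big(\sum_j\alpha_j\,U_0^{\otimes(p-j)}\otimes U_1^{\otimes j}\Big)\otimes(U_2-U_3).$$

Put $S=-(n-1)\widehat H_w$. Since $\int\phi=0$, (12) holds with $(e^{tS}-1)/t$ in place of $L$. This is dominated by $|S|+e^S$, which is integrable here by (10). So the inequality also holds with $S$ in place of $L$.

Call the points near $0,1$ left points and those near $2,3$ right points. Both factors of $\phi$ integrate to zero, so only the terms of $S$ that pair a left point with a right point survive. Shrink the small intervals to points. On $\{0,1\}\times\{2,3\}$, the function $-\log(y'-y)$ is an additive function plus $\log(4/3)\mathbf 1\{y=1,y'=2\}$. The additive part again integrates to zero.

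If $A$ points lie at $1$ and $B$ points lie at $2$, what remains is

$$\log(4/3)\sum_{i=1}^A\sum_{l=1}^Bw_{c+i+l-1}.$$

The values $B=0,1,2$ have coefficients $1,-2,1$, which reduce the double sum to $w_{c+A+1}-w_{c+1}$. Hence $\sum_{j,j'}\alpha_j\alpha_{j'}w_{c+1+j+j'}\ge0$.

Write $\sum\alpha_jz^j$ as $1-z$ times an arbitrary polynomial, and put $w_j''=w_{j+1}-2w_{j+2}+w_{j+3}$. It follows that both Hankel matrices $(w''_{j+j'})$ and $(w''_{1+j+j'})$ are positive semidefinite. By Stieltjes' theorem, $w_j''=\int r^jG(dr)$ for a measure $G$ on $[0,\infty)$. Since $w_m\to0$, $G$ is concentrated on $[0,1)$. Summing twice gives $w_m=\int r^{m-1}(1-r)^{-2}G(dr)$, which has the stated form.

*(ii)* Put $\ell=2m$. Let the points of ranks $\ell+2,\ell+3$ have values $a,a'$, and those of ranks $2\ell+2,2\ell+3$ have values $b,b'$, in either order. Fix the other points, with ties $y_2=y_3$ and $y_{3\ell+2}=y_{3\ell+3}$ and no others. The statistic is finite and continuous at these configurations, including those with $a=a'$ or $b=b'$.

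If $e^{-tnH_v}$ were a marginal likelihood, (12) would make it a positive semidefinite kernel in $(a,b)$ and $(a',b')$. Up to positive factors of the form $h(a,b)h(a',b')$, this kernel is

$$(b\wedge b'-a\wedge a')^{-t}(b\vee b'-a\vee a')^{-t}.$$

Normalize it to have unit diagonal. Evaluate it at $(a_0,b_0)$, $(a_1,b_2)$, $(a_2,b_1)$, where $a_0<a_1<a_2$ and $b_0<b_1<b_2$. The off-diagonal entries are $1$, $1$, and

$$\rho=\Big[\frac{(b_2-a_1)(b_1-a_2)}{(b_1-a_1)(b_2-a_2)}\Big]^t\ne1.$$

The determinant is $-(1-\rho)^2<0$, a contradiction. ∎

Two lemmas are needed for Theorem 3. Both concern geometric weights with $k=n^\gamma$, $0<\gamma<1/2$.

**Lemma 2.** *Let $\phi$ have a positive continuous derivative. Let $V$ bound both the supremum norm and the total variation of $\log\phi'$ on $[y_1,y_n]$. Then*

$$\Big|(n-1)\big[\widehat H_w(\phi(x))-\widehat H_w(x)\big]-\sum_i\log\phi'(x_i)\Big|\le3kV.$$

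**Proof.** Fix $m$. For $i\le n-m$, the change in $\log s_{m,i}$ differs from $\log\phi'(y_i)$ by at most the variation of $\log\phi'$ on $[y_i,y_{i+m}]$. These errors sum to at most $mV$. At most $2m$ terms remain, each bounded by $V$. Average over $m$, using $\sum mw_m=k$. ∎

**Lemma 3.** *$\log Z_n\le\omega_n+o(n)$.*

**Proof.** For $1\le o\le m$, let $G_{m,o}$ be the product of the spacings $y_{i+m}-y_i$ with $i\equiv o\pmod m$. Its number $b$ of factors satisfies $n/m-2\le b\le n/m$. We have

$$p_n=\prod_{m,o}(G_{m,o}^{-m})^{w_m/m},\qquad \prod_i d_i\le G_{m,o}\le 1.$$

Apply (10) to the factor $p_n^{1/n}$, and put $\epsilon=\delta/(2n)$. Then

$$p_n\le\Big(\prod_i d_i^{-1+\delta/2}\Big)^{1/n}\prod_{m,o}\big(G_{m,o}^{\epsilon-m}\big)^{(1-1/n)w_m/m}.$$

The outer exponents sum to one. Integration in the gap variables gives

$$\int\prod_i d_i^{-1+\delta/2}\le n!\,(2/\delta)^n,\qquad \int G_{m,o}^{\epsilon-m}\le n!\,[\epsilon\,(m-1)!]^{-b}.$$

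The logarithm of the last bound is at most

$$n\log(n/m)+(n/m)\log(m/\epsilon)+2m\log m+\log n+1.$$

Hölder's inequality yields $\log Z_n\le n\sum w_m\log(n/m)+o(n)$. The sum on the right exceeds $\omega_n$ by at most $O(k\log n)$. ∎

**Proof of Theorem 3.** *(i)* Equation (8) follows from (7) and Table 1.

Let $a'=y_{\lceil n/4\rceil}$, $b'=y_{\lceil3n/4\rceil}-a'$, and $z=(x-a')/b'$. Then $z$ is a maximal invariant with $n-2$ free coordinates. By homogeneity,

$$L_i(x)\,dx=L_i(z)\,dz\;da'\,db'/b',\qquad i=0,1. \tag{13}$$

For a fixed standardized sample, the map $(a,b)\mapsto(a',b')$ preserves $da\,db/b$. Hence $L_1(z)$ and $L_0(z)$ are the probability densities of $z$, and $B_n$ is their ratio.

The Neyman–Pearson lemma gives the power statement. The optimal test is unique almost everywhere, because $\widehat K$ is analytic and nonconstant for each ordering of the sample.

Suppose another invariant test has no greater size and no smaller power at any density. Average its power over the densities $g_\varepsilon/\int g_\varepsilon$ with weight $(\int g_\varepsilon)^nP(d\Gamma)$, and let $\varepsilon\to0$ using (11). That test is then also optimal, so the two coincide almost everywhere.

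*(ii)* For data in $[0,1]$ and $m<n$, Jensen's inequality gives

$$\sum_i\log s_{m,i}\le(n-m)\log\frac{n-1}{n-m}\le m.$$

The bound is trivial for $m\ge n$. Thus $(n-1)\widehat H_w\le k$ for such data.

Let $g$ be proportional to the Cauchy density times $e^\chi$, where $\chi$ is smooth with compact support. Apply Lemma 2 to the distribution function of $g$. Finite variance gives $V=O(\log n)$ almost surely. With Lemma 3 and the strong law,

$$\liminf n^{-1}\log L_1\ge E\log g(X).$$

By the Donsker–Varadhan formula for the divergence from the Cauchy law, the supremum over $\chi$ is $-H(F_0)$. A countable sequence of functions $\chi$ suffices.

For the reverse inequality we may assume $H(F_0)$ is finite. Let $\varrho$ be a positive continuous probability density with respect to $da'\,db'/b'$. By (13), $L_1\varrho(a',b')$ is a probability density on $\mathbb R^n$. Markov's inequality and the Borel–Cantelli lemma give $L_1\varrho\le n^2\prod f_0(X_i)$ eventually. Since $F_0$ is continuous, $(a',\log b')$ is almost surely bounded. This proves the first limit.

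Stirling's formula gives $\log L_0=-(n-1)\widehat H^*+O(\log n)$. In each row of Table 1, $\widehat H^*$ converges almost surely to $\inf_{F^*}E[-\log f^*(X)]\in(-\infty,\infty]$. The second limit follows.

*(iii)* Under the model, the median of $z$ is $z_0+O_p(n^{-1/2})$ for some $z_0\in(0,1)$. For fixed $A$, let $\mathcal E$ be the event that the median lies within $A/\sqrt n$ of $z_0$. Here the median means the order statistic of rank $\lceil n/2\rceil$.

Choose a smooth $\chi$, supported in $(0,1)$ and equal to one near $z_0$. Put $\phi_s(z)=z+s\chi(z)$. By Lemma 2, for $0\le s\le1/k$, the $L_1$-probability of $\phi_s(\mathcal E)$ is at least a fixed positive multiple of that of $\mathcal E$. These sets are disjoint as $s$ runs through multiples of $3A/\sqrt n$. Therefore

$$E_{F_0}[B_n\mathbf 1_{\mathcal E}]=\int_{\mathcal E}L_1(z)\,dz=O(Ak/\sqrt n).$$

The null probability of $\mathcal E$ is near one for large $A$, so Markov's inequality completes the proof. ∎

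**Proof of Theorem 4.** Write $X\preceq Y$ when $|X|\le n^{o(1)}Y$, with a nonrandom factor that is uniform over all indices. Stochastic orders refer to the joint law of the data and the posterior draw. Put

$$\lambda=\log^2n,\qquad D=\lceil k\lambda\rceil,\qquad \bar j=\min(j,n-j).$$

Then $r^D\le n^{-\log n}$ and $\sum w_m/m\preceq1/k$.

Write $y_i=Q(U_i)$ with $U_i=S_i/S_{n+1}$ and $S_i=e_0+\dots+e_{i-1}$, where the $e_j$ are independent standard exponentials. With probability tending to one,

$$e_j\ge n^{-2},\qquad |S_{i+m}-S_i-m|\le\lambda\sqrt m\quad\text{for all }i,j,m. \tag{14}$$

Since $v\to\infty$, the posterior probability that $b\le2R$ also tends to one. We work on these events. By (9), $b$ and all gaps then lie between $n^{-C}$ and $n^C$.

If $m$ consecutive $e_j$ have mean $1+\bar e$, then (14) gives

$$\bar e\preceq m^{-1/2},\qquad \log(1+\bar e)-\bar e\preceq1/m. \tag{15}$$

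For the second bound, use Taylor's formula when $m\ge4\lambda^2$ and $e_j\ge n^{-2}$ otherwise.

*Step 1: Posterior moments.* Let $E_x$ denote posterior expectation given $(x,a,b)$. Apply (6) with $n+1$ and $n+2$ points, and use (11). After transferring $M$ to $J$ and multiplying it by a constant,

$$E_xM(dz)=h(z)\,dz,\qquad E_x[M(dz)M(dz')]=h(z)h(z')e^{\rho(z,z')}dz\,dz',$$

where

$$h(z)=\frac{p_{n+1}(x,z)}{p_n(x)},\qquad \rho(z,z')=\frac1k\int_{I\ni z,z'}r^{N(I)}\mu(dI).$$

Call $(y_j,y_{j+1})$ gap $j$. For $z$ in that gap, the identity $w_{i+l-1}-w_{i+l}=w_iw_l$ gives

$$\log h(z)=\sum_{i,l}w_iw_l\log(y_{j+l}-y_{j+1-i})-\sum_iw_i\log(z-y_{j+1-i})-\sum_lw_l\log(y_{j+l}-z). \tag{16}$$

The sums run over the order statistics that exist.

*Step 2: Local form of the mean.* Let $\bar j\ge3D$, and use the coordinate $s=S_{n+1}F_0(z)$. By (9) and (14), $\log(dz/ds)$ varies by $O(D/\bar j)$ over the gaps within $2D$ of $j$.

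Restricting (16) to $i,l\le D$ changes it by $O(r^D\log n)$, and the remaining coefficients sum to $-1+r^{2D}$. Hence

$$h(z)\,dz=[1+O(D/\bar j)]\,h^\circ(s)\,ds, \tag{17}$$

where $h^\circ$ is the truncated expression formed from the $S_i$.

Put $s=S_j+\vartheta e_j$. Replace $s$ by $S_{j+1}$ in the second sum of (16), and by $S_j$ in the third. The terms $i=1$ and $l=1$ produce the factor $[\vartheta(1-\vartheta)]^{-1/k}$. The other terms change by a total $\preceq\sum w_i/i\preceq1/k$. Expanding by (15) now gives

$$h^\circ(s)=\kappa\,[\vartheta(1-\vartheta)]^{-1/k}\exp\{A_j+O(n^{o(1)}/k)\},\qquad A_j=\sum_{|i|<D}\alpha_i(e_{j+i}-1). \tag{18}$$

The nonrandom coefficients satisfy

$$\sum\alpha_i=-1+r^{2D},\qquad \sum|\alpha_i|\le3,\qquad \alpha_i\preceq1/k.$$

Also $A_j\preceq\sum w_mm^{-1/2}\preceq k^{-1/2}$. By Jensen's inequality,

$$\log\kappa=\sum_{i,l}w_iw_l\log\frac{i+l-1}{il}+o(1)\ge-\log k+o(1).$$

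*Step 3: Sums of means.* Let $V_j=\int_{S_j}^{S_{j+1}}h^\circ$. By (18),

$$V_j/\kappa=1+(e_j-1+A_j)+\zeta_j,\qquad \zeta_j=(e_j-1)A_j+R_j,\qquad R_j\preceq1/k.$$

Redefine $R_j$ to be zero when it exceeds this bound. This changes nothing on (14). The $\zeta_j$ are then stationary and $2D$-dependent, with $E\zeta_j\preceq1/k$. Put $\kappa'=\kappa(1+E\zeta_j)$.

For nonrandom $a_j$ supported on $n_0\le j<n-n_0$, we have $\sum a_j(V_j-\kappa')=\kappa W(a)$ on (14), where

$$W(a)=\sum_j a_j(e_j-1+A_j+\zeta_j-E\zeta_j).$$

Let $\|a\|$ be the total variation of the sequence extended by zero. Then

$$EW(a)^2\preceq\min\Big\{\sum a_j^2,\ \ D\|a\|^2+k^{-1}\sum a_j^2\Big\}. \tag{19}$$

Indeed, the terms $R_j$ contribute variance $\preceq Dk^{-2}\sum a_j^2$. The quadratic terms contribute at most $C\sum\alpha_i^2\sum a_j^2\preceq k^{-1}\sum a_j^2$. In the linear part, $e_l-1$ has coefficient

$$r^{2D}a_l+\sum_i\alpha_i(a_{l-i}-a_l).$$

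Apart from the negligible first term, this sequence has $\ell^1$ norm at most $3D\|a\|$, supremum at most $3\|a\|$, and $\ell^2$ norm at most six times that of $a$. This proves (19).

Let $Y_c$ be the $M$-mass of cell $c$ divided by $\kappa'$. Let $\tau$ be any linear combination of $1$, $\log Q'$, and the components of $T\circ Q$. Put $\tau_c=\tau(j_c/n)$ for interior cells and $\tau_1=\tau_q=0$. By (9), these numbers and their total variation are $\preceq1$.

The error in (17) contributes $\preceq D/\bar j$ per gap to $E_xY_c$. With (19), this gives

$$\sum_c\tau_c(E_xY_c-\ell_c)=O_p\big(n^{o(1)}(D+\sqrt{n/k})\big)=o_p(\sqrt n), \tag{20}$$

$$\sum_{1<c<q}\frac{(E_xY_c-\ell_c)^2}{\ell_c}=O_p\big(n^{o(1)}(q+D^2/n_0)\big)=O_p(n^{\beta}). \tag{21}$$

*Step 4: End cells.* Equation (16) can be written as

$$\log h(z)=\sum_{i,l}w_iw_l\log\Big[\frac1{z-y_{j+1-i}}+\frac1{y_{j+l}-z}\Big].$$

Here a missing order statistic contributes zero to the bracket. Pairs with both missing have total weight $r^n$ and are omitted. The formula also holds for $z<y_1$, with $j=0$.

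For $z\in J$ with $z<y_{3D}$, put $\Phi(z)=\sum_{i\le4D}|z-y_i|^{-1}$. The bracket is at most $\Phi(z)[1/i+1/\min(l,D)]$. Jensen's inequality gives $h\preceq\Phi/k$. So the integral of $h$ over those $z$ at distance at least $n^{-C'}$ from the data is $\preceq D/k\preceq1$.

At distance $d<n^{-C'}$ from the data, (16) gives $h\le n^Cd^{-1/k}$, with $C$ not depending on $C'$. This part is negligible when $C'$ is large.

Each gap from $3D$ to $n_0$ has mean mass $\preceq\kappa$, and $1/\kappa\preceq k$. Treating the right end in the same way,

$$E_xY_1+E_xY_q\preceq n_0. \tag{22}$$

*Step 5: Posterior fluctuations.* An interval with $N(I)>D$ contains a gap. Such intervals therefore have total posterior intensity at most $Ckr^Dn\log n$. This is smaller than every power of $n$, and we omit their contributions below.

Any other interval that meets an interior cell has length $\ell\le2D$ in the coordinate $s$. On these intervals, $\mu(dI)=[1+o(1)]\,ds\,d\ell/\ell^2$. Thus $\rho\le(2/k)\log_+(2D/d)$ for interior points at $s$-distance $d$. Integrating over one of the two points, in the coordinate $s$, gives

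$$\int(e^\rho-1)\preceq1,\qquad \int(e^\rho-1-\rho)\preceq1/k. \tag{23}$$

By (18), $\int(h^\circ)^2\preceq\kappa^2\ell_c$ over cell $c$. Using $2hh'\le h^2+h'^2$, we get $\mathrm{Var}_xY_c\preceq\ell_c$ for interior cells. Together with (21) and (22), this yields

$$\sum_{c=1}^q(Y_c-\ell_c)^2/\ell_c=O_p(n^{\beta+o(1)}). \tag{24}$$

Let $g$ equal $\tau_c$ on cell $c$. Adding an interval $I$ multiplies $M$ by $r$ on $I$. The expected change in $M(g)=\int g\,dM$ is therefore $\phi(I)=-k^{-1}\int_Igh$.

Let $X$ be the compensated integral of $\phi$ against the posterior Poisson process. Mecke's formula (Last and Penrose, 2017, Chapter 4), applied first to intervals longer than $\varepsilon$, gives

$$\mathrm{Cov}_x(M(g),X)=\mathrm{Var}_xX=\frac1k\int\Big(\int_Igh\Big)^2r^{N(I)}d\mu=\iint gh(z)\,gh(z')\,\rho(z,z')\,dz\,dz'.$$

Consequently, by (23),

$$\mathrm{Var}_x[M(g)-X]=\iint gh(z)\,gh(z')\,(e^\rho-1-\rho)\,dz\,dz'\preceq\kappa^2n/k. \tag{25}$$

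We next evaluate $\mathrm{Var}_xX$. For $\ell<\sqrt k$, (18) gives $\int_Ih\preceq\kappa\ell^{1-1/k}$. These intervals contribute $\preceq\kappa^2n/\sqrt k$.

For $\ell\ge\sqrt k$, (14), (17), and (18) give, uniformly,

$$\int_Ih=[1+o(1)]\kappa\ell,\qquad r^{N(I)}=[1+o(1)]e^{-\ell/k}.$$

Replace $g$ on $I$ by its value at the left end. The oscillation of $g$ on $I$, integrated over the position of $I$, is $\preceq\ell$. So the replacement changes the variance by $\preceq\kappa^2D$. All intervals with $\ell\le D/2$ have $N(I)\le D$, and $D/k\to\infty$. Therefore

$$\mathrm{Var}_xX=[1+o(1)]\,\kappa^2\int g^2ds\int_0^\infty\frac{e^{-\ell/k}}k\,d\ell+o(\kappa^2n)=\kappa^2n\Big[\int_0^1\tau^2+o(1)\Big].$$

The remaining jumps of $X$ satisfy $\phi(I)\preceq\kappa$, so they are uniformly $o(\kappa\sqrt n)$. Expanding the Poisson characteristic function shows that $X/(\kappa\sqrt n)$ is asymptotically $N(0,\int\tau^2)$. All these bounds are uniform on (14) and $b\le2R$. By (20) and (25), under the posterior and in probability,

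$$n^{-1/2}\sum_c\tau_c(Y_c-\ell_c)\ \Rightarrow\ N\Big(0,\int_0^1\tau^2\Big). \tag{26}$$

*Step 6: The functionals.* Put $Y=\sum Y_c$ and $\pi_c=\ell_c/n$, so that $\Delta F_c=Y_c/Y$. By (22) and (26) with $\tau=1$, we have $Y=n+O_p(\sqrt n)$. The sum $\sum(Y_c-y\pi_c)^2/\pi_c$ is smallest at $y=Y$, so (24) gives

$$\chi^2:=\sum_c(\Delta F_c-\pi_c)^2/\pi_c=O_p(n^{\beta-1+o(1)}).$$

Define $\widehat H_q=\sum\pi_c\log(\Delta\xi_c/\pi_c)$. Since $0\le\sum\Delta F_c\log(\Delta F_c/\pi_c)\le\chi^2$,

$$H_q(F)-\widehat H_q=\sum_c(\Delta F_c-\pi_c)\log\frac{\Delta\xi_c}{\pi_c}+o_p(n^{-1/2}).$$

Also, exactly,

$$\theta_q(F)-\frac1n\sum_iT(X_i)=\sum_c(\Delta F_c-\pi_c)\bar T_c.$$

Let $\hat\tau_c$ be a fixed linear combination of $1$, $\log(\Delta\xi_c/\pi_c)$, and the components of $\bar T_c$. Let $\tau$ be the same combination of $1$, $\log Q'$, and $T\circ Q$. Constants do not affect the sums above, so we may assume $\int\tau=0$.

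On an interior cell, $u-j_c/n\preceq(\ell_c+\bar j_c^{1/2})/n$ and $\tau'(u)\preceq n/\bar j_c$. With (15), this gives $\hat\tau_c-\tau_c\preceq\ell_c^{-1/2}$. On the end cells, $\hat\tau_c\preceq1$. Hence $\sum\pi_c(\hat\tau_c-\tau_c)^2\preceq n^{\beta-1}$.

By the Cauchy–Schwarz inequality, replacing $\hat\tau_c$ by $\tau_c$ causes an error $O_p(n^{\beta-1+o(1)})=o_p(n^{-1/2})$. Since $\sum\pi_c\tau_c\to0$,

$$\sum_c(\Delta F_c-\pi_c)\tau_c=\frac1Y\sum_c\tau_c(Y_c-\ell_c)+o_p(n^{-1/2}).$$

Now (26) and the Cramér–Wold device give the stated limit, with $\widehat H_q$ as the centering of the entropy.

It remains to identify this centering. Take $\tau=\log Q'=-\log f_0\circ Q$. Let $\Delta U_c$ be the $F_0$-probability of an interior cell, and $\bar\tau_c$ the average of $\tau$ over the corresponding interval of $u$. The oscillation of $\tau$ there is $\preceq n^{-1/3}$, so

$$\log(\Delta\xi_c/\Delta U_c)=\bar\tau_c+O(n^{-2/3+o(1)}).$$

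By (15), $\sum_{1<c<q}\pi_c\log(\Delta U_c/\pi_c)\preceq(q+n_0)/n$. The end cells contribute $\preceq n_0/n$, both to $\widehat H_q$ and to $n^{-1}\sum\tau(U_i)$.

Given the cut points, the other $U_i$ in each cell are the order statistics of independent uniforms. The oscillation bound depends only on the cut points. When it holds, the sum of $\tau(U_i)-\bar\tau_c$ over these observations has conditional mean zero and variance $\preceq n^{1/3}$. The cut points themselves add $\preceq qn^{-1/3}\preceq1$. Therefore

$$\widehat H_q=-\frac1n\sum_i\log f_0(X_i)+o_p(n^{-1/2}).\qquad∎$$
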